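# The Best Large-Section Threshold of Uncoupled I.I.D. Sparse Superposition Codes on the Erasure and Z Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without spatial coupling, sparse superposition (SS) codes with Gaussian matrices and sign quantization have a message-passing threshold well below capacity. We ask how far this threshold can be raised when the i.i.d. entries may have any law and the binary quantizer is arbitrary. We work in the limit of many large sections and describe belief propagation by density evolution. On the erasure channel the best threshold is exactly $\ln 2\approx0.693$ times capacity, against $0.459$ for Gaussian matrices. We also find the exact optimum for the Z channel. Sparse $0/1$ matrices attain both. On every symmetric binary-input channel with finite output alphabet, the threshold is at most $0.961$ times capacity. The converses rest on a sharp inequality: if independent variables each carry vanishing information about a bit of mean $p$, their informations sum to at most $\ln p\,\ln(1-p)+o(1)$ nats.

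## I. Introduction

SS codes are due to Barron and Joseph [1]. Barbier, Dia and Macris [2] extended them to general memoryless channels. Bıyık, Barbier and Dia [3] stated the generalized approximate message-passing (GAMP) decoder and tested it on the binary erasure channel (BEC), the Z channel (ZC) and the binary symmetric channel (BSC). According to [2], [3], the uncoupled Gaussian threshold tends, for large sections, to a Fisher information expression $R_{\rm G}$ below the capacity $C$.

Better choices are suggested by group testing and multiple access. Decoding each input of an OR separately achieves $\ln2$ bits per output [4]–[7]. Laarhoven [5] computed this quantity for several functions of binary inputs, including $1/(\pi\ln 2)$ for majority. For arbitrary inputs and functions, the classical upper bound is one bit. It is strengthened in [8], and a related question for uniform bits is studied in [9]. To our knowledge the sharp constant was not known.

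We prove that OR is optimal on the BEC and ZC among all entry laws and quantizers. The construction and its one-pass analysis are those of [4]–[6]. Our contribution is the converse, which has two parts.

- For large sections, the density evolution threshold of any i.i.d. ensemble with nondegenerate input bias is $L$ times the information between one section and one output, where $L$ is the number of sections (Theorem 1).
- This quantity obeys a sharp inequality (Theorem 2).

Theorem 3 draws the consequences. For the BSC we obtain bounds, but not the exact optimum.

## II. Sparse superposition codes with arbitrary entries: Setting

Rates are in nats except in Table I. We write $\bar u=1-u$, $h$ for the binary entropy and $d(\cdot\|\cdot)$ for the binary divergence.

The message consists of $L$ independent uniform *sections* $x_l\in\{1,\dots,B\}$. Each selects one of its $B$ columns in an $M\times LB$ *coding matrix*. The selected columns are added, and a measurable *quantizer* $q:\mathbb R\to\{0,1\}$ is applied componentwise. The rate is $R=L\ln B/M$. The matrix entries are i.i.d. with law $P_A$. Both $P_A$ and $q$ are arbitrary and may depend on $L$ and $B$.

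The channel has a finite output alphabet and output laws $W_0\ne W_1$. It is *symmetric* if an involution of the outputs exchanges $W_0$ and $W_1$. Our examples, with $0<\epsilon<1$, are:

- BEC: the input is erased with probability $\epsilon$.
- ZC: input $1$ is flipped with probability $\epsilon$, and input $0$ is noiseless.
- BSC: the input is flipped with probability $\epsilon\neq1/2$.

In one row, let $X_1,\dots,X_L$ be the selected entries, $U=q(X_1+\dots+X_L)$ the channel input and $Y$ the output. Put $p=\mathbb EU$, $g=\mathbb E[U|X_1]$, $W_u=uW_1+\bar uW_0$ and $\psi(u,p)=D(W_u\|W_p)$. The central quantity is
$$J:=L\,I(X_1;Y)=L\,\mathbb E\,\psi(g,p).$$

Taylor's formula gives $\psi(u,p)=(u-p)^2\omega(u,p)$, where
$$\omega(u,p)=\int_0^1(1-s)\,\mathcal I\big(p+s(u-p)\big)\,ds,\qquad \mathcal I(w)=\sum_y\frac{(W_1(y)-W_0(y))^2}{W_w(y)}\le\frac1{w\bar w}.\tag{1}$$
By concavity,
$$w\bar w\ge(1-s)p\bar p\quad\text{for }w=p+s(u-p).\tag{2}$$
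Hence $\omega\le1/(p\bar p)$, and $\omega$ is continuous on $[0,1]\times(0,1)$ by dominated convergence.

For any independent $X_l$ and any bit $U$ of mean $p$, the chain rule and Bessel's inequality give
$$\sum_lI(X_l;U)\le h(p),\qquad \sum_l\frac{\operatorname{Var}\mathbb E[U|X_l]}{p\bar p}\le1.\tag{3}$$
In particular $J\le\ln2$. The terms of the second sum are the $\chi^2$-informations between $X_l$ and $U$. They can only decrease when $U$ passes through a channel.

## III. The decoders and their threshold

The *sectionwise decoder* chooses, in each section, the column $(a_\mu)_{\mu\le M}$ that maximizes $\prod_\mu W_{g(a_\mu)}(y_\mu)/W_p(y_\mu)$. It makes one pass over the matrix.

We describe *belief propagation* (BP) by density evolution, that is, on its computation tree [10]. A depth-$0$ observation of a section is empty. A depth-$(t+1)$ observation consists of $M$ rows. Each row has fresh entries and $L-1$ fresh neighbouring sections. It shows all its entries, its channel output, and a depth-$t$ observation of each neighbour.

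Let $m_t$ be the posterior of a section given its depth-$t$ observation. The section error rate is $\mathrm{SER}_t=1-\mathbb E\max_jm_t(j)$. Using $M-1$ rows below the root only removes information and affects neither claim below.

**Theorem 1.** *Fix the channel and $\delta\in(0,1/2)$. There is $B_0$ such that the following hold for all $B\ge B_0$, $L\ge2$, $M$, $P_A$ and $q$.*

*(a) If $R\le J-\delta$, the sectionwise decoder has expected section error rate at most $\delta$ on the actual code. Also $\mathrm{SER}_t\le\delta$ for all $t\ge1$.*

*(b) If $R\ge J+\delta$ and $\delta\le p\le1-\delta$, then $\mathrm{SER}_t\ge1-\delta$ for all $t$.*

The condition on $p$ excludes no useful code. If $h(p)\le R/2$, Fano's inequality gives every decoder a section error rate of at least $1/2-\ln2/\ln B$.

For Gaussian entries and the sign map, $g$ is the standard normal distribution function evaluated at $Z/\sqrt{L-1}$, with $Z\sim\mathcal N(0,1)$. By (1), as $L\to\infty$,
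$$J\to R_{\rm G}=\kappa/\pi,\qquad\kappa:=\mathcal I(1/2)/4.$$
In bits this is the limit $\mathcal F(0|1)/(2\ln2)$ of [2], [3].

### A. Below the threshold

Let $r=W_g(Y)/W_p(Y)$, and let $Q$ be the law under which $X_1$ and $Y$ are independent with the same marginals. Since $r\ln^2r\le(r-1)^2$, (3) gives
$$\mathbb E\ln^2r\le\mathbb E_Q(r-1)^2\le1/L.$$
The log-score of the correct column thus has mean at least $(1+\delta/R)\ln B$ and variance at most $(\ln B)/R$. The score of a wrong column has mean $1$.

Compare all scores with $B^{1+\delta/(2R)}$. As $R\le1$, the inequalities of Chebyshev and Markov bound the error probability by $4/(\delta^2\ln B)+B^{-\delta/2}$. The same rule is available on the tree. This proves (a).

### B. Above the threshold

Let $K=\lceil\ln^2B\rceil$, $H_t=\{j:m_t(j)>1/(2K)\}$ and $\beta_t=\mathbb P(x\in H_t)=\mathbb E\,m_t(H_t)$. Then $\mathrm{SER}_t\ge1-\beta_t-1/(2K)$, and $\beta_0=0$ for large $B$. It suffices to show that $\beta_t\le\beta$ implies $\beta_{t+1}\le\beta$, for a small constant $\beta\le\delta/2$ and all large $B$. Constants depend only on the channel and $\delta$.

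*Step 1: Lists.* We give the decoder extra information about each neighbour $x$. If $x\in H_t$ or $m_t(H_t)>1/2$, reveal $x$. This happens with probability $\rho\le2\beta$. Otherwise the posterior becomes $m_t(\cdot|H_t^c)$, whose masses are at most $1/K$. Such a law is a mixture of uniform laws on $K$-element sets, and we reveal the mixture component.

Let $S_l$ be the entries of the current row at the remaining candidates for section $l$. It consists of one entry with probability $\rho$, and of $K$ i.i.d. entries otherwise. Given everything known about this neighbour apart from the current output, $X_l$ is a uniform choice from $S_l$. The pairs $(S_l,X_l)$, $l\ge2$, are i.i.d.

For the analysis, attach an auxiliary list $S_1$ to the root entry $X_1$, with the same joint law. Put $S=(S_2,\dots,S_L)$, $S^+=(S_1,S)$ and
$$p'=\mathbb E[U|S],\quad p^+=\mathbb E[U|S^+],\quad g'=\mathbb E[U|X_1,S],\quad \xi=g-p,\quad\xi'=g'-p'.$$

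*Step 2: Second moments.* Let $\theta=\rho+(1-\rho)/K\le2\beta+1/K$. We may assume $\theta\le1/2$. Every centered function $f$ satisfies $\mathbb E[\mathbb E[f(X_l)|S_l]\,|X_l]=\theta f(X_l)$.

Write $U=\sum_{T\subseteq\{1,\dots,L\}}U_T$ for the Hoeffding decomposition [11, §8.3]. Conditioning on $S_l$ in place of $X_l$ preserves orthogonality, and multiplies $\|U_T\|^2$ by $\theta$ when $l\in T$. Use the symmetry of $U$ and $\sum_{T\ne\emptyset}\|U_T\|^2\le1/4$ to get
$$\begin{gathered}L\,\mathbb E\xi^2\le\tfrac14,\qquad\mathbb E(p^+-p)^2\le\tfrac\theta4,\\ L\,\mathbb E(p^+-p')^2=\sum_T|T|\theta^{|T|}\|U_T\|^2\le\tfrac\theta4,\\ L\,\mathbb E(\xi'-\xi)^2=\sum_{|T|\ge2}|T|\theta^{|T|-1}\|U_T\|^2\le\tfrac\theta2.\end{gathered}\tag{4}$$

*Step 3: Large likelihood ratios.* Now let $r=W_{g'}(Y)/W_{p'}(Y)$, and let $Q$ make $X_1$ independent of $(S,Y)$. Since $p'$ can be very close to $0$ or $1$, we truncate and consider
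$$\chi=\mathbb E_Q\Big[\frac{(r-1)^2}{1+r/K}\,\Big|\,S\Big].$$
Let $c_l$ be the $\chi^2$-information between $X_l$ and $Y$ under the conditional law given $S^+$. The $X_l$ are independent under that law, so $\sum_lc_l\le1$ by (3).

Suppose $S_1$ has $K$ entries. For fixed $S$ and $y$, they give i.i.d. values $r_1,\dots,r_K$ of $r$, each of mean $1$. With $\hat r$ their average,
$$c_1=\sum_yW_{p'}(y)\,\frac1K\sum_j\frac{(r_j-\hat r)^2}{\hat r}.$$
Jensen's inequality for the convex function $(a,b)\mapsto a^2/b$ gives
$$\mathbb E\Big[\frac{(r_1-\hat r)^2}{\hat r}\Big|\,r_1\Big]\ge\frac{(1-1/K)^2(r_1-1)^2}{1+r_1/K}.$$
As $K\ge2$ and $\rho\le1/2$, we obtain $\chi\le8\,\mathbb E[c_1|S]$.

For $\eta>0$, let $\mathcal B=\{|p'-p|>2\eta\}$. On $\mathcal B$, either $|p^+-p|>\eta$, an event symmetric in the sections, or $|p^+-p'|>\eta$. By (4),
$$L\,\mathbb E\chi\le8,\qquad L\,\mathbb E[\chi 1_{\mathcal B}]\le8\,\mathbb P(|p^+-p|>\eta)+8L\,\mathbb P(|p^+-p'|>\eta)\le\frac{4\theta}{\eta^2}.\tag{5}$$
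Put $\imath=1_{\{r\le K\}}\ln r$. For $r>K$ the integrand of $\chi$ is at least $rK/8$. For $r\le K$ it is at least $\frac12r\ln^2r$. Hence
$$L\,\mathbb P(r>K)\le64/K,\qquad L\,\mathbb E\,\imath^2\le16.\tag{6}$$

*Step 4: The mean.* Since $\mathbb E_Qr=1$,
$$\mathbb E\,\imath\le\mathbb E_Q\big[(r\ln r-r+1)1_{\{r\le K\}}\big].$$
Conditionally on $S$, the right side is at most $2\chi$, and also at most $\mathbb E[\psi(g',p')|S]$. We use the first bound on $\mathcal B$ and the second outside it.

Choose $\eta\le\delta/4$ so that, on $[0,1]\times[\delta/2,1-\delta/2]$, moving each argument by at most $3\eta$ changes $\omega$ by at most $\delta$. On this set $\omega\le4/\delta$. Outside $\mathcal B$, therefore,
$$\psi(g',p')\le\psi(g,p)+\delta\xi^2+\frac4\delta\,|\xi'^2-\xi^2|+\frac4\delta\,1_{\{|\xi'-\xi|>\eta\}}.$$
By (4), (5) and Cauchy–Schwarz,
$$L\,\mathbb E\,\imath\le J+\delta/4+O(\sqrt\theta)\le J+\delta/2,\tag{7}$$
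once $\beta$ is small and $B$ is large.

*Step 5: Conclusion.* We use the usual change of measure [12]. Take as reference the law under which the root's columns are independent of the rest of the observation. Given $x_1=j$, the observation has density $\Pi_j$, the product of the ratios $r$ along column $j$. Since $|H_{t+1}|\le2K$,
$$\beta_{t+1}\le\mathbb P(\Pi_{x_1}>B/K^2)+2/K.$$
We have $M/L\le(\ln B)/\delta$. By (7), the sum of the $M$ independent copies of $\imath$ has mean at most $\frac{J+\delta/2}{J+\delta}\ln B\le(1-\delta/4)\ln B$. Thus (6) and Chebyshev's inequality give
$$\beta_{t+1}\le\frac2K+\frac{64\ln B}{\delta K}+\frac{16\ln B}{\delta\,(\frac\delta4\ln B-2\ln K)^2}=O\Big(\frac1{\ln B}\Big).$$
This is at most $\beta$ for large $B$, which proves (b). ∎

## IV. The information inequality and the best threshold

By Theorem 1, the best large-section threshold is
$$R^*:=\limsup_{L\to\infty}\ \sup_{P_A,\,q}J.$$
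To bound it, let $V(p)=\ln p\,\ln\bar p$, with $V(0)=V(1)=0$.

**Theorem 2.** *For every $\gamma>0$ there is $\tau>0$ with the following property. Let $X_1,\dots,X_L$ be independent, and let $U$ be any bit of mean $p$ on the same probability space. If $\max_lI(X_l;U)\le\tau$, then*
$$\sum_lI(X_l;U)\le V(p)+\gamma.$$

The $X_l$ need not be identically distributed. The construction in Section IV-D shows that $V(p)$ is sharp for every $p$.

We prove an exact inequality for Poisson variables and then transfer it. The reduction to a scalar inequality is in the spirit of Bobkov [13], with a maximum principle in place of induction.

### A. A three-point inequality

Define $\ell(z)=z-\ln(1+z)$ and
$$\Gamma(u,p)=d(u\|p)+V(u)-V(p)-V'(p)(u-p).$$

**Lemma 1.** *For distinct $u,p\in(0,1)$ and $w\in[0,1]$, we have $\Gamma(u,p)>0$ and*
$$V(p)\;\ell\Big(\frac{(u-p)(w-p)}{p\bar p}\Big)\ge\Gamma(u,p)\,d(w\|p).$$

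*Proof.* The function $\Gamma(\cdot,p)$ and its derivative vanish at $p$. Its second derivative is
$$\Gamma''(u)=\frac{-\ln\bar u-u}{u^2}+\frac{-\ln u-\bar u}{\bar u^2}=\int_0^1\Big(\frac s{1-su}+\frac s{1-s\bar u}\Big)ds>0.$$
This gives the first claim. Both $\bar u^2/(1-s+s\bar u)$ and $\bar u^2/(1-s\bar u)$ increase with $\bar u$. So $\bar u^2\Gamma''(u)$ is strictly decreasing in $u$.

For $w=0$ the inequality reads $F(u)\ge0$, where
$$F(u)=\ln(1/p)\,\ell\big((p-u)/\bar p\big)-\Gamma(u,p).$$
We have $F(p)=F'(p)=0$. Also $F(0)=0$, because $\Gamma(0,p)=\ln(1/p)(p/\bar p+\ln\bar p)$. By Rolle's theorem, $F''(u_0)=0$ for some $u_0\in(0,p)$.

The function $\bar u^2F''(u)=\ln(1/p)-\bar u^2\Gamma''(u)$ is increasing. So $F$ is convex on $[u_0,1)$, and its double zero at $p$ makes it nonnegative there. On $[0,u_0]$ it is concave with nonnegative end values. This settles $w=0$. Complementing $p,u,w$ settles $w=1$.

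Now fix $u$, put $k=(u-p)/(p\bar p)$, and let $G(w)$ be the left side minus the right side. It is continuous on $[0,1]$, since
$$1+k(w-p)=uw/p+\bar u\bar w/\bar p>0.\tag{8}$$
We know that $G(0),G(1)\ge0$ and $G(p)=G'(p)=0$. The sign of $G''$ is that of the concave quadratic
$$V(p)k^2w\bar w-\Gamma(u,p)\big(1+k(w-p)\big)^2.$$
Hence $\{G''\ge0\}$ is an interval. It meets $(0,p)$, since otherwise $G(0)<0$. Likewise it meets $(p,1)$, so it contains $p$. Thus $G\ge0$ on this interval by convexity, and on the two remaining intervals by concavity. ∎

### B. Poisson formulation

**Lemma 2.** *Let $\mathbf N=(N_1,\dots,N_k)$ have independent Poisson coordinates with means $\lambda_j$, and let $f:\mathbb N^k\to[0,1]$. Put $p=\mathbb Ef(\mathbf N)$ and $w_j=\mathbb Ef(\mathbf N+e_j)$, where $e_j$ is the $j$th unit vector. If $0<p<1$, then*
$$\Phi(\lambda,f):=\sum_j\lambda_j\,d(w_j\|p)\le V(p).$$

*Proof.* By continuity we may assume that $f$ takes values in $[\zeta,1-\zeta]$ for some $\zeta>0$. Fix $n$. The set of pairs $(\lambda,f)\in[0,n]^k\times[\zeta,1-\zeta]^{\mathbb N^k}$ is compact in the product topology. The function $\Phi-V(p)$ is continuous on it, because the Poisson laws involved are uniformly tight.

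Suppose its maximum is positive, and take a maximizer. Some index $i$ has $\lambda_i>0$ and $u:=w_i\ne p$. We show that decreasing $\lambda_i$ increases $\Phi-V(p)$.

Let $f'=f(\cdot+e_i)$ and $w'_j=\mathbb Ef'(\mathbf N+e_j)$. The function $f'$ is admissible and has mean $u$. By maximality,
$$\Phi(\lambda,f')-\Phi(\lambda,f)\le V(u)-V(p).\tag{9}$$
Write $\partial$ for the derivative in $\lambda_i$ at fixed $f$. Then $\partial p=u-p$ and $\partial w_j=w'_j-w_j$. With $z_j=(u-p)(w_j-p)/(p\bar p)$,
$$\partial\Phi=d(u\|p)+\sum_j\lambda_j\Big[(w'_j-w_j)\ln\frac{w_j\bar p}{\bar w_jp}-z_j\Big].$$
Concavity of the logarithm and (8) give
$$d(w_j\|p)+(w'_j-w_j)\ln\frac{w_j\bar p}{\bar w_jp}-d(w'_j\|u)=w'_j\ln\frac{uw_j}{p\,w'_j}+\bar w'_j\ln\frac{\bar u\bar w_j}{\bar p\,\bar w'_j}\le\ln(1+z_j).$$
Combining this with (9), and then using Lemma 1,
$$\partial\big(\Phi-V(p)\big)\le\Gamma(u,p)-\sum_j\lambda_j\ell(z_j)\le\Gamma(u,p)\Big(1-\frac{\Phi}{V(p)}\Big)<0.$$
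Since $\lambda_i>0$, this contradicts maximality. ∎

### C. From Poisson variables to many sections

We now prove Theorem 2. Suppose it fails for some $\gamma\in(0,1)$, along a sequence of examples with $\tau\to0$. By (3), $p$ stays away from $0$ and $1$. Mutual information is a supremum over finite partitions, so we may assume that each $X_l$ takes finitely many values.

Put $\xi_l=\mathbb E[U|X_l]-p$ and $v_l=\mathbb E\xi_l^2$. Then $\sum_lv_l\le p\bar p$ by (3), and $v_l\le\tau/2$ by Pinsker's inequality.

Let $\eta=\gamma/2$ and
$$\Lambda(a)=\max_{w\in[0,1]}\,[a(w-p)-d(w\|p)],\qquad a(\xi)=\operatorname{logit}\big(p+(1-\eta)\xi\big)-\operatorname{logit}p.$$
For $a=a(\xi)$ the maximum is attained at $w=p+(1-\eta)\xi$. By (2), the second derivative of $s\mapsto d(p+s\xi\|p)$ is at most $\xi^2/((1-s)p\bar p)$. Taylor's formula at $s=1-\eta$ therefore gives
$$d(p+\xi\|p)\le a(\xi)\xi-\Lambda(a(\xi))+\eta\,\xi^2/(p\bar p).$$
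With $a_l=a(\xi_l)$ and $Z=\sum_la_l$, it follows that
$$\sum_lI(X_l;U)\le\mathbb E[(U-p)Z]-\sum_l\mathbb E\Lambda(a_l)+\eta.\tag{10}$$

Next we replace $Z$ by its accompanying compound Poisson law [14]. Let $\alpha_1,\dots,\alpha_k$ be the values taken by the $a_l$. Put $\lambda_j=\sum_l\mathbb P(a_l=\alpha_j)$ and $Z'=\sum_j\alpha_jN_j$, with $\mathbf N$ as in Lemma 2.

The function $a$ vanishes at $0$ and has uniformly bounded first and second derivatives. Since $\mathbb E\xi_l=0$, we get $|\mathbb Ea_l|+\mathbb Ea_l^2=O(v_l)$. Thus $Z$ and $Z'$ have bounded second moments.

Let $\varphi_l$ be the characteristic function of $a_l$. The characteristic functions of $Z$ and $Z'$ are $\prod_l\varphi_l$ and $\prod_le^{\varphi_l-1}$. At each fixed argument they differ by at most $\sum_l|\varphi_l-1|^2=O(\tau)$. Along a subsequence, $Z$ and $Z'$ therefore have a common limit law. By uniform integrability, we can couple $(U,Z)$ with $\mathbf N$ so that $\mathbb E|Z-Z'|\to0$.

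In this coupling put $f(\mathbf N)=\mathbb E[U|\mathbf N]$. The Poisson identity $\mathbb E[N_jf(\mathbf N)]=\lambda_jw_j$ and Lemma 2 yield
$$\mathbb E[(U-p)Z']-\sum_l\mathbb E\Lambda(a_l)=\sum_j\lambda_j\big[\alpha_j(w_j-p)-\Lambda(\alpha_j)\big]\le\sum_j\lambda_jd(w_j\|p)\le V(p).$$
So (10) is at most $V(p)+\gamma/2+o(1)$, a contradiction. ∎

### D. The erasure, Z and symmetric channels

**Theorem 3.** *The best large-section threshold of uncoupled i.i.d. ensembles satisfies the following.*

*(i) On the BEC, $R^*=C\ln2$.*

*(ii) On the ZC, $\displaystyle R^*=\max_{0<p<1}\ \ln\frac1p\,\ln\frac1{1-(1-\epsilon)p}$.*

*(iii) On every symmetric channel,*
$$\max\Big\{C\ln2,\ \frac\pi eR_{\rm G}\Big\}\le R^*\le\pi(\ln2)^2R_{\rm G}\le2(\ln2)^2C<0.961\,C.$$

*Proof.* Take entries in $\{0,1\}$ with $P_A(0)=p^{1/L}$, and $q(z)=1_{\{z=0\}}$. This is the complemented OR of [4]–[7]. Then $\mathbb EU=p$, and $g=0$ when $X_1=1$. Hence $J\ge L(1-p^{1/L})\psi(0,p)$, and for every channel
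$$R^*\ge\sup_p\ \ln(1/p)\,\psi(0,p).\tag{11}$$
On the noiseless channel, $\ln(1/p)\psi(0,p)=V(p)$, so Theorem 2 is sharp.

For any ensemble, symmetry and (3) give $I(X_l;U)\le(\ln2)/L$. Theorem 2 then gives, uniformly in $P_A$ and $q$,
$$L\,I(X_1;U)\le V(p)+o(1)\le(\ln2)^2+o(1).\tag{12}$$
For the last step, $p\bar p\,V'(p)=\bar p\ln\bar p-p\ln p$ is concave on $[0,1/2]$ and vanishes at both ends. So the symmetric function $V$ is largest at $1/2$.

On the BEC, $\psi=(1-\epsilon)d$ and $C=(1-\epsilon)\ln2$. Thus (11) and (12) give (i).

On the ZC we treat the noise as $L$ further inputs. Let $b=1-\epsilon$ and write $Y=UD_1\cdots D_L$, with independent bits $D_i$ of mean $b^{1/L}$. Each of the $2L$ independent variables $X_l,D_i$ has information at most $(\ln2)/L$ about the bit $Y$, whose mean is $bp$. Since $D_i=0$ forces $Y=0$,
$$\sum_iI(D_i;Y)\ge L(1-b^{1/L})\ln\frac1{1-bp}.$$
Theorem 2, applied to $Y$, gives uniformly
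$$J\le V(bp)-\ln\frac1b\,\ln\frac1{1-bp}+o(1)=\ln\frac1p\,\ln\frac1{1-bp}+o(1).$$
This matches (11) and proves (ii).

On a symmetric channel, pair each output with its image under the involution. With $\sigma_y=W_0(y)+W_1(y)$,
$$\mathcal I(u)=\frac12\sum_y\frac{(W_1(y)-W_0(y))^2\,\sigma_y}{W_u(y)W_{\bar u}(y)},\qquad u\bar u\,\sigma_y^2\le W_u(y)W_{\bar u}(y)\le\frac{\sigma_y^2}4.$$
Thus $4\kappa\le\mathcal I(u)\le\kappa/(u\bar u)$, and (1) gives
$$2\kappa(u-p)^2\le\psi(u,p)\le\kappa\,d(u\|p).$$
The upper bounds in (iii) follow from (12) and $C=\psi(0,1/2)\ge\kappa/2$. The lower bounds follow from (11) at $p=1/2$ and $p=e^{-1/2}$. ∎

## V. Numerical comparison

Table I evaluates the formulas at the noise level used in [3]. The lower bound for the BSC is (11), an expression that also appears in [6].

**Table I.** Large-section thresholds in bits, for $\epsilon=0.1$.

| Channel | Gaussian entries, sign map | Best i.i.d. ensemble | Capacity |
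|---|---|---|---|
| BEC | 0.413 | 0.624 | 0.900 |
| ZC | 0.376 | 0.599 | 0.763 |
| BSC | 0.294 | between 0.376 and 0.444 | 0.531 |

On every symmetric channel, the best gain over Gaussian matrices is a factor between $\pi/e\approx1.156$ and $\pi(\ln2)^2\approx1.509$. The BEC attains the upper value.

Symmetry is needed for the uniform gap to capacity. On the ZC with $\epsilon\to1$, we have $R^*\ge(1-\epsilon)/e$ and $C\sim(1-\epsilon)/e$, so $R^*/C\to1$.

The converse concerns density evolution for large $B$. It is not a hardness result for all efficient decoders. It also does not bound thresholds at a fixed small $B$, which can exceed their limit [3]. Spatial coupling and power allocation lie outside it, because their entries are not identically distributed. We have not determined whether (11) is tight on the BSC.
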